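# Discrete Integration via a Single Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete integration asks for the total weight of the solutions of a Boolean formula. Dudek, Fried and Meel reduced its rational-weight case to model counting. They concluded that an $(\varepsilon,\delta)$ estimate takes $O(\varepsilon^{-2}\log N\log(1/\delta))$ calls to an NP oracle, where $N$ is the number of variables after the reduction. Their proof imports its hardest part, the analysis of the counter ApproxMC2.

We give a short proof that imports nothing beyond the inequalities of Markov and Chebyshev. The key observation is that taking disjoint copies of a formula, the classical way to improve the tolerance, can deliver the confidence as well. One binary search then suffices, with no enumeration of solutions, repeated trials or median. The number of oracle calls drops to $O(\log N+\log(1/\varepsilon)+\log\log(4/\delta))$.

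## 1 Introduction

Let $F$ be a Boolean formula whose variables $x_1,\dots,x_n$ are set to true independently, with rational probabilities $p_i/q_i$. The problem of *discrete integration*, or weighted model counting, is to find the probability that $F$ holds. When all the probabilities are $1/2$, this amounts to *model counting*, that is, counting the solutions of $F$. Both problems are #P-hard, so one looks for estimates that need few calls to an NP oracle.

Extending a reduction of Chakraborty et al. [2] for dyadic weights, Dudek, Fried and Meel [4] showed how to simulate the weight $p_i/q_i$ exactly with $m_i=\lceil\log_2\max(p_i,q_i-p_i)\rceil$ new variables. Their algorithm passes the resulting formula, on $N=n+\sum_i m_i$ variables, to an approximate model counter and rescales the answer. Their main theorem [4, Theorem 1] says that this gives an $(\varepsilon,\delta)$ estimate with $O(\varepsilon^{-2}\log N\log(1/\delta))$ oracle calls. Most of the work behind it lies in the cited guarantee for ApproxMC2 [3, Theorem 4].

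This paper proves the theorem from first principles, for the same reduction. We use a very crude counter: add random XOR constraints to the formula, and guess $2^J$ solutions if it stays satisfiable for exactly $J$ of them. For *every* $c$, this guess is off by more than a factor $c$ with probability $O(1/c)$. We apply it once, to $t$ disjoint copies of the formula, and take a $t$-th root. The result can be off by more than $1+\varepsilon$ only if the guess was off by more than $(1+\varepsilon)^t$, which is exponentially unlikely in $t$. The single parameter $t$ therefore controls both $\varepsilon$ and $\delta$.

**Related work.** The reduction is that of [4], built from the chain formulas of [2]. Vazquez-Chanlatte, Rabe and Seshia [13, Proposition 2] observed that a chain formula is an integer comparison, and they also used comparisons to encode rational coins. Our reading of a chain formula as a carry bit restates their observation.

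The ingredients of our counter are classical. Counting by hashing, and improving the tolerance by taking copies, go back to Stockmeyer [9]; see Trevisan's notes [11] for the textbook treatment. Nested random XOR constraints appear in Valiant and Vazirani [12], and logarithmic search over them in [3]. The guess $2^J$ is the estimator of Flajolet and Martin [5] in the form given by Alon, Matias and Szegedy [1], whose $O(1/c)$ tail bound we reprove. Pavan et al. [7] carried such streaming estimators over to model counting. Related counters are those of Ge et al. [6], which uses only satisfiability queries, and Pote, Meel and Yang [8], which targets constant-factor estimates.

Our contribution is to observe that this tail bound, applied to Stockmeyer's copies, makes a separate amplification of the confidence unnecessary. We are not aware of an earlier proof that omits that step.

**Organization.** Section 2 fixes notation. Section 3 presents the reduction, and Section 4 presents the counter and the main theorem. Section 5 compares the argument with earlier ones, and Section 6 concludes. The appendix contains the complete proofs.

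## 2 Notations and Preliminaries

Every formula $G$ comes with a specified set of variables, some of which may not occur in it. We write $R_G$ for the set of satisfying assignments to those variables, and identify *true* with $1$ and *false* with $0$.

An instance $(F,W)$ consists of a formula over $x_1,\dots,x_n$ and weights $W(x_i)=p_i/q_i$ and $W(\neg x_i)=(q_i-p_i)/q_i$. Here $0<p_i<q_i$ are integers; as in [4], weights $0$ and $1$ are handled by fixing the variable. The weight $W(\sigma)$ of an assignment is the product of the weights of its true literals, and $W(F)=\sum_{\sigma\in R_F}W(\sigma)$. We put

$$m_i=\lceil\log_2\max(p_i,q_i-p_i)\rceil,\qquad N=n+\sum_i m_i,\qquad C_W=\prod_i q_i .$$

For $\varepsilon>0$ and $0<\delta\le1$, a random value $v$ is an *$(\varepsilon,\delta)$ estimate* of $r$ if

$$\Pr\left[\frac r{1+\varepsilon}\le v\le(1+\varepsilon)r\right]\ge1-\delta .$$

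An *approximate model counter* takes $(G,\varepsilon,\delta)$ and returns such an estimate of $|R_G|$. As usual, asymptotic bounds are read for $\varepsilon\le1$, $\delta\le1/2$ and $N\ge2$. Our guarantees and explicit call counts hold for all parameter values.

A *random XOR constraint* on $z\in\{0,1\}^d$ is an equation $u\cdot z=b \pmod 2$, where $u\in\{0,1\}^d$ and $b\in\{0,1\}$ are uniform and independent.

## 3 From Weights to Carry Bits

We first recall the chain formulas of [2, 4]. Let $0<k<2^m$ have binary digits $c_1\cdots c_m$, most significant first, and let $\ell$ be the last position with $c_\ell=1$. Let $C_j$ be $\vee$ if $c_j=1$ and $\wedge$ if $c_j=0$. The chain formula over $a_1,\dots,a_m$ is

$$\varphi_{k,m}=a_1\,C_1\,(a_2\,C_2\,(\cdots(a_{\ell-1}\,C_{\ell-1}\,a_\ell)\cdots)).$$

We also set $\varphi_{2^m,m}=\mathit{true}$ for $m\ge0$. This case is implicit in [4], and is needed for weights such as $1/2$ and $2/3$.

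If $a_1\cdots a_m$ is read as a binary number $a$, then $\varphi_{k,m}$ says that the addition $a+k$ overflows. This happens for exactly $k$ values of $a$. For example, $\varphi_{5,3}=a_1\vee(a_2\wedge a_3)$ says $a+5\ge8$, and $\varphi_{6,3}=a_1\vee a_2$ says $a+6\ge8$. Requiring the first when $x$ is true and the second when $x$ is false simulates $W(x)=5/11$.

In general, the reduction of [4] gives each $x_i$ its own block of $m_i$ fresh variables, shared by its two chain formulas. It produces the $N$-variable formula

$$\hat F=F\wedge\bigwedge_{i=1}^n\big((x_i\to\varphi_{p_i,m_i})\wedge(\neg x_i\to\varphi_{q_i-p_i,m_i})\big).$$

The following identity is Lemma 1 of [4], which we prove directly.

**Lemma 1.** *$|R_{\hat F}|=C_W\cdot W(F)$.*

## 4 Tolerance and Confidence via Disjoint Copies

It remains to estimate a model count. The conjunction $G^t$ of $t$ copies of $G$ on disjoint variables has $|R_G|^t$ solutions, and each random XOR constraint halves the expected number of solutions. Algorithm 1 finds how many constraints $G^t$ survives, and returns essentially $2^{J/t}$. The slack in its last line only serves to make the output rational.

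---

**Algorithm 1.** An approximate model counter with one binary search.

**Input:** A formula $G$ over $N$ variables, and parameters $\varepsilon,\delta$.

**Output:** An estimate of $|R_G|$.

1. If $G$ is unsatisfiable, return $0$.
2. Let $t$ be the least positive integer with $(1+\varepsilon)^t\ge4/\delta$, and let $d=tN$.
3. Draw independent random XOR constraints $H_1,\dots,H_d$, each on all $d$ variables of $G^t$.
4. By binary search, find the largest $J\in\{0,\dots,d\}$ such that $G^t\wedge H_1\wedge\dots\wedge H_J$ is satisfiable.
5. Return a positive rational $v$ with $2^J\le v^t\le2^{J+1}$.

---

**Lemma 2.** *Algorithm 1 returns an $(\varepsilon,\delta)$ estimate of $|R_G|$.*

**Estimating the discrete integral.** The algorithm $\mathcal A$ of [4] builds $\hat F$, runs an approximate model counter $\mathcal B$ on $(\hat F,\varepsilon,\delta)$, and divides the answer by $C_W$. Its definition leaves $\mathcal B$ open, and a bound on oracle calls necessarily refers to a choice of $\mathcal B$. The proof in [4] chooses ApproxMC2. We choose Algorithm 1.

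**Theorem 1.** *For every approximate model counter $\mathcal B$, the algorithm $\mathcal A$ returns an $(\varepsilon,\delta)$ estimate of $W(F)$, and its only oracle calls are those of one run of $\mathcal B$ on $N$ variables.*

*With Algorithm 1 as $\mathcal B$, it runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, and makes at most*

$$1+\lceil\log_2(tN+1)\rceil=O\!\left(\log N+\log\frac1\varepsilon+\log\log\frac4\delta\right)$$

*calls to an NP oracle, where $t=\lceil\log_{1+\varepsilon}(4/\delta)\rceil$. In particular, the number of calls is*

$$O\!\left(\frac{\log(n+\sum_i m_i)\,\log(1/\delta)}{\varepsilon^2}\right).$$

## 5 Comparison with Earlier Proofs

**The original proof.** The reduction is elementary in both [4] and this paper, so the saving is in the counter. ApproxMC2 enumerates the solutions in a hash cell up to a threshold of order $\varepsilon^{-2}$. Its analysis, laid out in full by Tan et al. [10], has four steps:

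1. Locate a critical number of constraints.
2. Cover the failure event by four events at neighbouring levels.
3. Bound these events with the Chebyshev and Paley–Zygmund inequalities. The constants matter, since the total must be below $1/2$.
4. Analyse the median of independent runs.

Lemma 2 replaces all four steps by one use of Markov's inequality and one of Chebyshev's. It only asks whether a cell is empty, and its constants need no tuning: any tail bound of the form $O(1/c)$ would do.

**The textbook proof.** One could instead combine the reduction with Stockmeyer's counter as it is usually taught [9, 11]. That argument builds a hashing test that separates large counts from small ones, and amplifies the test by repetition. It then combines tests at different levels into a constant-factor estimate, and finally takes copies. Starting from the estimator of [1] is shorter, but the usual argument still takes a median and invokes a Chernoff bound. Our proof keeps the hashing and the copies, and drops the amplification stage between them.

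## 6 Conclusion

The main theorem of [4] follows from reading chain formulas as carry bits and applying two moment inequalities to a power of the formula. The argument improves the oracle bound and also covers projected instances (Appendix A.4).

Our aim is a simpler proof, and we make no claim about practical speed. The queries of Algorithm 1 have $t$ times as many variables as those of ApproxMC2, and may be much harder for a SAT solver. We do not reanalyse ApproxMC2 itself, nor the separate result of [4] on rounding weights with Farey sequences.

## References

[1] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58(1), 1999.

[2] S. Chakraborty, D. Fried, K. S. Meel and M. Y. Vardi. From weighted to unweighted model counting. *IJCAI*, 2015.

[3] S. Chakraborty, K. S. Meel and M. Y. Vardi. Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. *IJCAI*, 2016.

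[4] J. M. Dudek, D. Fried and K. S. Meel. Taming discrete integration via the boon of dimensionality. *NeurIPS*, 2020. arXiv:2010.10724.

[5] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.* 31(2), 1985.

[6] C. Ge, F. Ma, T. Liu and J. Zhang. A new probabilistic algorithm for approximate model counting. arXiv:1706.03906, 2017.

[7] A. Pavan, N. V. Vinodchandran, A. Bhattacharyya and K. S. Meel. Model counting meets $F_0$ estimation. *PODS*, 2021.

[8] Y. Pote, K. S. Meel and J. Yang. Towards real-time approximate counting. *AAAI*, 2025.

[9] L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

[10] Y. K. Tan, J. Yang, M. Soos, M. O. Myreen and K. S. Meel. Formally certified approximate model counting. *CAV*, 2024. arXiv:2406.11414.

[11] L. Trevisan. Notes for Lecture 6: Counting problems. CS278, Computational Complexity, U.C. Berkeley, 2008.

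[12] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 1986.

[13] M. Vazquez-Chanlatte, M. N. Rabe and S. A. Seshia. A model counter's guide to probabilistic systems. arXiv:1903.09354, 2019.

## A Full Proofs

### A.1 Proof for Lemma 1

**Lemma.** *$|R_{\hat F}|=C_W\cdot W(F)$.*

*Proof.* Let $0<k<2^m$, and add $k$ to $a=a_1\cdots a_m$ in binary. No carry arises to the right of position $\ell$, so the carry out of position $\ell$ is $a_\ell$. A position $j<\ell$ with incoming carry $\gamma$ has outgoing carry $a_j\vee\gamma$ if $c_j=1$, and $a_j\wedge\gamma$ if $c_j=0$. Thus $\varphi_{k,m}$ is the final carry, and it holds exactly when $a+k\ge2^m$. The last statement is also true for $k=2^m$. So $\varphi_{k,m}$ has exactly $k$ solutions.

The blocks of fresh variables are disjoint. Hence each $\sigma\in R_F$ extends to a solution of $\hat F$ in

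$$\prod_{i:\,\sigma(x_i)=1}p_i\prod_{i:\,\sigma(x_i)=0}(q_i-p_i)=C_W\cdot W(\sigma)$$

ways. Summing over $R_F$ gives the claim. ∎

### A.2 Proof for Lemma 2

**Lemma.** *Algorithm 1 returns an $(\varepsilon,\delta)$ estimate of $|R_G|$.*

*Proof.* Let $r=|R_G|$. If $r=0$, the answer is exact. Otherwise $G^t$ has $s=r^t$ solutions, where $1\le s\le2^d$.

A point $z$ satisfies a random XOR constraint with probability $1/2$. Two distinct points $z,z'$ both satisfy it exactly when $u\cdot(z+z')=0$ and $b=u\cdot z$ modulo $2$, which has probability $1/4$. For $0\le j\le d$, let $Z_j$ be the number of solutions of $G^t\wedge H_1\wedge\dots\wedge H_j$. Then $Z_j$ is a sum of $s$ pairwise independent indicators of mean $2^{-j}$, so $\operatorname{Var}Z_j\le\mathbb E Z_j=s/2^j$.

We have $J\ge j$ exactly when $Z_j\ge1$. The inequalities of Markov and Chebyshev therefore give

$$\Pr[J\ge j]\le\mathbb E Z_j=\frac s{2^j},\qquad \Pr[J<j]\le\frac{\operatorname{Var}Z_j}{(\mathbb E Z_j)^2}\le\frac{2^j}s .$$

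The bounds $s/2^j$ and $2^j/s$ also hold for integers $j<0$ and $j>d$, because there one event is impossible and the bound for the other exceeds $1$. For any real $y>0$, taking $j=\lceil\log_2y\rceil$ yields

$$\Pr[2^J\ge y]\le\frac sy,\qquad \Pr[2^J<y]\le\frac{2y}s. \tag{1}$$

Put $c=(1+\varepsilon)^t$. If $v>(1+\varepsilon)r$, then $2^J\ge v^t/2>cs/2$. If $v<r/(1+\varepsilon)$, then $2^J\le v^t<s/c$. By (1), each of these events has probability at most $2/c$. So the algorithm fails with probability at most $4/c\le\delta$. ∎

### A.3 Proof for Theorem 1

*Proof.* By Lemma 1, dividing an $(\varepsilon,\delta)$ estimate of $|R_{\hat F}|$ by $C_W$ gives an $(\varepsilon,\delta)$ estimate of $W(F)$. Building $\hat F$ and $C_W$ takes polynomial time and no oracle calls. This proves the first assertion. By Lemma 2, we may take Algorithm 1 as $\mathcal B$.

Line 1 makes one oracle call. Adding constraints can only remove solutions, so binary search finds $J$ among its $tN+1$ possible values with at most $\lceil\log_2(tN+1)\rceil$ further calls.

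For $\varepsilon\le1$ we have $1+\varepsilon\ge2^\varepsilon$, and hence $t\le\lceil\varepsilon^{-1}\log_2(4/\delta)\rceil$. Increasing $\varepsilon$ cannot increase $t$. This gives the first asymptotic bound. The second follows because $\log_2(tN)\le t\log_2N$ for $N\ge2$.

Finally, every query has size polynomial in $t$ and the input size. For Line 5, bisection in $[0,2^N]$ finds, in polynomial time and without the oracle, the least positive multiple $v$ of $1/(2t)$ with $v^t\ge2^J$. Since $2^{J/t}\ge1$, it satisfies

$$v^t\le2^J\left(1+\frac1{2t}\right)^t\le2^J\sqrt e<2^{J+1},$$

as required. ∎

### A.4 Projected instances

Suppose that weights are given only on a set $P$ of variables. The goal is now the total weight of the assignments to $P$ that extend to solutions of $F$. Add blocks only for the variables of $P$, let $Y$ be the set of fresh variables, and let $C_W=\prod_{x_i\in P}q_i$.

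The added constraints mention only $P\cup Y$, and $F$ does not mention $Y$. So an assignment to $P\cup Y$ extends to a solution of $\hat F$ exactly when it satisfies the added constraints and its restriction to $P$ extends to a solution of $F$. By the count in A.1, the number of such assignments is $C_W$ times the desired weight.

In Algorithm 1, take $N=|P\cup Y|$ and draw the XOR constraints on the $t$ copies of $P\cup Y$ only. The proofs in A.2 and A.3 then apply unchanged, with $r$, $s$ and $Z_j$ counting projected solutions.
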